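# A DIRECT PROOF OF THE EULER-LAGRANGE INCLUSION FOR OPTIMAL CONTROL PROBLEMS WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Euler-Lagrange inclusion of de Pinho, Ferreira and Fontes for state constrained control problems whose data are Lipschitz in the state and the control. A smooth variational principle is applied to the norm of the residual of all the constraints. The normalized residuals then yield the multipliers after one passage to the limit.

No necessary condition from optimal control or the calculus of variations is invoked, and subdifferential calculus is used only in finite dimensions. The velocity set need not be convex, and the state constraint function need only be upper semicontinuous in time.

**Key words:** Optimal control, state constraints, Euler-Lagrange inclusion, nonsmooth analysis, smooth variational principle.

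*Mathematics Subject Classification.* 49K15, 49J52.

## 1. Introduction

This paper concerns the problem

$$
(P)\qquad
\begin{aligned}
&\text{Minimize}\quad \int_0^1 L(t,x(t),u(t))\,dt+g(x(0),x(1))\\
&\text{subject to}\\
&\qquad \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\qquad \text{a.e. } t\in[0,1],\\
&\qquad (x(0),x(1))\in C:=C_0\times C_1,\\
&\qquad h(t,x(t))\le 0\qquad\text{for all } t\in[0,1].
\end{aligned}
$$

The state $x:[0,1]\to\mathbb R^n$ is absolutely continuous, the control $u:[0,1]\to\mathbb R^m$ is measurable, and $L$, $g$, $h$ are real valued. A pair $(x,u)$ that meets the constraints and has integrable running cost is an *admissible process*.

De Pinho, Ferreira and Fontes [1, Theorem 3.1] gave necessary conditions for (P) in which the Hamiltonian

$$H_\lambda(t,x,p,u)=p\cdot f(t,x,u)-\lambda L(t,x,u)$$

is subdifferentiated jointly in $(x,p,u)$. In normal form these conditions are sufficient for linear convex problems, which is not true of the usual nonsmooth maximum principle. Our purpose is to prove their theorem directly.

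The derivations known to us all start from another set of necessary conditions. In [1] the state constraint is replaced by an integral penalty, as in Vinter and Pappas [2], and the Euler-Lagrange inclusion of de Pinho and Vinter [3] is applied to a sequence of perturbed problems. Convergence lemmas for measures and a compactness theorem for trajectories complete the argument, and the latter requires convex velocity sets. The convexity hypothesis was removed in [4] by a further argument built on the convex case. Biswas and de Pinho [5] follow the same two stages from a stronger starting theorem and add the Weierstrass condition. Boccia, de Pinho and Vinter [6] start from stratified necessary conditions for state constrained differential inclusions.

Our argument is as follows. We introduce independent copies $z$ of $(x,u)$ and $a$ of $(x(0),x(1))$. We then collect in one Hilbert space vector the errors in all the relations that a strictly better process would satisfy. By optimality this residual never vanishes. At an approximate minimizer of its norm, the normalized residual defines a Lagrangian that is a sum of four terms, one in each of $z$, $u$, $a$ and $x$. These give, respectively, the joint inclusion, the normal cone condition, transversality and the adjoint equation.

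Several ingredients are borrowed. Shifting the cost and applying a variational principle to the constraint violation comes from Clarke's proof of the multiplier rule [7]; see [8] for its use in smooth state constrained problems. Quadratic penalization of the dynamics goes back to Balakrishnan [9]. Decoupling of variables followed by proximal analysis is due to Clarke [10] and to Ioffe and Rockafellar [11]. The closest work in spirit is Ioffe's direct proof [12] of the usual nonsmooth maximum principle, which also penalizes the dynamics and treats the state constraint through $\max_t h(t,x(t))$. That proof uses relaxation, an estimate of the distance to the set of trajectories, and subdifferential calculus in Banach spaces. Our contribution is an arrangement of these ideas that reaches the joint inclusion without any of those three tools.

## 2. Preliminaries

We write $B$ for the closed Euclidean unit ball, $\operatorname{co}$ for the convex hull, and $c^+=\max\{c,0\}$.

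Let $A\subset\mathbb R^k$ be closed near $y\in A$. The *limiting normal cone* $N_A(y)$ consists of the limits of sequences $\omega_i$ for which there are $y_i\to y$ in $A$ and $M_i>0$ with

$$\omega_i\cdot(y'-y_i)\le M_i|y'-y_i|^2\qquad\text{for all } y'\in A.$$

The *limiting subdifferential* of $\phi$ is $\partial\phi(y)=\{\omega:(\omega,-1)\in N_{\operatorname{epi}\phi}(y,\phi(y))\}$. For Lipschitz $\phi$, the set $\operatorname{co}\partial\phi(y)$ is the Clarke subdifferential. For the state constraint we use

$$\partial^>h(t,x)=\operatorname{co}\{\lim\omega_i:\ \omega_i\in\partial_xh(t_i,y_i),\ (t_i,y_i)\to(t,x),\ h(t_i,y_i)>0\}.$$

Omitting the requirement $h(t_i,y_i)>0$ gives the larger set $\bar\partial h(t,x)$ used in [1].

An admissible process $(\bar x,\bar u)$ is a *local minimizer* if, for some $\varepsilon>0$, it has least cost among the admissible processes with $|x(t)-\bar x(t)|\le\varepsilon$ and $|u(t)-\bar u(t)|\le\varepsilon$. We assume the following for some $\varepsilon>0$.

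**H1:** $f$ and $L$ are Lebesgue measurable in $t$. For some $K\in L^1$ and almost every $t$, they are Lipschitz of rank $K(t)$ in $(x,u)$ on $(\bar x(t)+\varepsilon B)\times(\bar u(t)+\varepsilon B)$.

**H2:** The graph of $U$ is Lebesgue $\times$ Borel measurable, and $U_\varepsilon(t)=U(t)\cap(\bar u(t)+\varepsilon B)$ is closed for almost every $t$.

**H3:** $C_0$ and $C_1$ are closed, and $g$ is Lipschitz near $(\bar x(0),\bar x(1))$.

**H4:** There is $K_h$ such that, for every $t$, the function $h(t,\cdot)$ is Lipschitz of rank $K_h$ on $\bar x(t)+\varepsilon B$. For each $x$ in this ball, $h(\cdot,x)$ is upper semicontinuous at $t$.

These are implied by H1–H4 of [1]. Besides textbook functional analysis and measure theory, we need three standard facts.

**Proposition 2.1** (Borwein and Preiss; see [13, Chapter 1, Theorem 4.2]). *Let $V$ be a closed subset of a Hilbert space $W$, with $0\in V$. Let $\Phi:V\to[0,\infty)$ be continuous, and let $\delta>0$ satisfy $\Phi(0)<\delta^2$. Then there are $w_*\in V$ and $w'\in W$, both of norm at most $2\delta$, such that $w_*$ minimizes $\Phi(w)+\|w-w'\|^2$ over $V$.*

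**Proposition 2.2** (see [14, Chapter 2] and [15]). *Let $\phi,\psi:\mathbb R^k\to\mathbb R$ be locally Lipschitz and let $A\subset\mathbb R^k$ be closed.*

*(a) The maps $\partial\phi$, $\operatorname{co}\partial\phi$ and $N_A$ have closed graphs. If $\phi$ has rank $c$ near $y$, then $\emptyset\ne\partial\phi(y)\subset cB$. Moreover, $\operatorname{co}\partial(-\phi)=-\operatorname{co}\partial\phi$ and $\operatorname{co}\partial(\phi+\psi)\subset\operatorname{co}\partial\phi+\operatorname{co}\partial\psi$.*

*(b) If $\psi$ is $C^1$ and $y$ minimizes $\phi+\psi$ over $A$, then $-\nabla\psi(y)\in\partial\phi(y)+N_A(y)$.*

*(c) For any $y_0,y_1$ there are $y$ in the segment $[y_0,y_1]$ and $\omega\in\partial\phi(y)$ with $\phi(y_1)-\phi(y_0)\le\omega\cdot(y_1-y_0)$.*

We may take $K\ge1$. Let $L^2_K$ be the Hilbert space of vector functions on $[0,1]$ with norm $\|y\|^2=\int_0^1K|y|^2dt$. It contains the bounded measurable functions, and $Ky\in L^1$ whenever $y\in L^2_K$.

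**Proposition 2.3** (compare [12, Proposition 2.5]). *Let $S$ be a multifunction with Lebesgue $\times$ Borel measurable graph. Let $\ell(t,y)$ be measurable in $t$, continuous in $y$, and integrable along every function in $L^2_K$. If $y_*$ minimizes $\int_0^1\ell(t,y(t))\,dt$ over the selections of $S$ in $L^2_K$, then $y_*(t)$ minimizes $\ell(t,\cdot)$ over $S(t)$ for almost every $t$.*

*Proof.* Otherwise, for some $k$, the set $\{y\in S(t)\cap kB:\ell(t,y)<\ell(t,y_*(t))\}$ is nonempty for all $t$ in a set of positive measure. It has measurable graph, so Aumann's selection theorem provides a measurable selection there. Substituting it for $y_*$ lowers the integral. □

## 3. Main Result

**Theorem 3.1.** *Let $(\bar x,\bar u)$ be a local minimizer for (P) and assume H1–H4. Then there are $\lambda\ge0$, an absolutely continuous $p:[0,1]\to\mathbb R^n$, an integrable $\xi:[0,1]\to\mathbb R^m$, a bounded Borel function $\gamma:[0,1]\to\mathbb R^n$ and a nonnegative Radon measure $\mu$ on $[0,1]$ such that*

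$$\mu([0,1])+\|p\|_\infty+\lambda>0,\tag{3.1}$$

$$(-\dot p(t),\dot{\bar x}(t),\xi(t))\in\operatorname{co}\partial H_\lambda(t,\bar x(t),q(t),\bar u(t))\quad\text{a.e.},\tag{3.2}$$

$$\xi(t)\in\operatorname{co}N_{U(t)}(\bar u(t))\quad\text{a.e.},\tag{3.3}$$

$$(p(0),-q(1))\in N_{C_0}(\bar x(0))\times N_{C_1}(\bar x(1))+\lambda\,\partial g(\bar x(0),\bar x(1)),\tag{3.4}$$

$$\gamma(t)\in\partial^>h(t,\bar x(t))\subset\bar\partial h(t,\bar x(t))\quad\mu\text{-a.e.},\tag{3.5}$$

$$\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\}.\tag{3.6}$$

*Here $\partial H_\lambda$ is taken in $(x,p,u)$, and*

$$q(t)=p(t)+\int_{[0,t)}\gamma\,d\mu\quad(t<1),\qquad q(1)=p(1)+\int_{[0,1]}\gamma\,d\mu.\tag{3.7}$$

This contains Theorem 3.1 of [1]. The convexity hypothesis H5 of that paper is not needed.

## 4. Proof of the Main Result

**Step 1: We normalize the data.**

Write $z=(x,u)$ and $\bar z=(\bar x,\bar u)$, and denote the Hamiltonian by $H_\lambda(t,z,p)$. In place of (3.2) it suffices to prove

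$$(-\dot p(t),\xi(t))\in\operatorname{co}\partial_zH_\lambda(t,\bar z(t),q(t))\quad\text{a.e.}\tag{4.1}$$

Indeed, for almost every $t$,

$$H_\lambda(t,z,p')=H_\lambda(t,z,q)+(p'-q)\cdot\dot{\bar x}+(p'-q)\cdot\big(f(t,z)-f(t,\bar z)\big).$$

The last term has Lipschitz rank $O(\delta)$ on the $\delta$-ball about $(\bar z,q)$. By Proposition 2.2(a) it does not affect the Clarke subdifferential at that point, so (4.1) implies (3.2).

Decrease $\varepsilon$ strictly, so that it also serves for local minimality and for the Lipschitz continuity of $g$. Let $\Pi$ denote projection onto $\varepsilon B$. Replace $f$ and $h$ by

$$f(t,\bar x(t)+\Pi x,\bar u(t)+\Pi u)-\dot{\bar x}(t)\qquad\text{and}\qquad h(t,\bar x(t)+\Pi x).$$

Treat $L$ and $g$ like $f$, subtracting their values at the minimizer. Replace $U(t)$ by $U_\varepsilon(t)-\bar u(t)$ and $C$ by $C-(\bar x(0),\bar x(1))$. The sets in (4.1) and (3.3)–(3.6) do not change. We may therefore assume that:

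- $\bar z=0$, $f(t,0)=0$, $L(t,0)=0$ and $g(0)=0$;
- the Lipschitz conditions hold globally, $h$ is jointly upper semicontinuous, and $U(t)$ is closed for almost every $t$;
- every admissible process with $\|x\|_\infty\le\varepsilon$ has nonnegative cost.

**Step 2: We approximately minimize the norm of the residual.**

Let $X$ be the Hilbert space of absolutely continuous $x:[0,1]\to\mathbb R^n$ with $\dot x/K\in L^2_K$, normed by $\|x\|^2=|x(0)|^2+\|\dot x/K\|^2$. For $s<t$ we have $|x(t)-x(s)|\le\|x\|\,(\int_s^tK)^{1/2}$. Hence, by the Arzelà–Ascoli theorem, weakly convergent sequences in $X$ converge uniformly.

Consider the points $w=(x,u,z,a)$ of $W=X\times L^2_K\times L^2_K\times\mathbb R^{2n}$. Here $u$ takes values in $\mathbb R^m$, and $z$, now an independent variable, takes values in $\mathbb R^{n+m}$. The set

$$V=\{w\in W:\ \|x\|_\infty\le\varepsilon,\ \ u(t)\in U(t)\text{ a.e.},\ \ a\in C\}$$

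is closed and contains $0$. Define

$$J(z,a)=\int_0^1L(t,z(t))\,dt+g(a),\qquad G(x)=\max_{t\in[0,1]}h(t,x(t)),$$

$$F(w)=\Big(J(z,a),\ \ G(x),\ \ \frac{\dot x-f(\cdot,z)}{K},\ \ z-(x,u),\ \ (x(0),x(1))-a\Big).$$

The map $F$ is Lipschitz, of rank $\kappa$ say, from $W$ to the Hilbert space $\mathbb R\times\mathbb R\times L^2_K\times L^2_K\times\mathbb R^{2n}$. Let $R_i(w)$ be $F(w)$ with its first two entries replaced by $(J(z,a)+i^{-2})^+$ and $G(x)^+$.

A zero of $R_i$ in $V$ would give an admissible process with $\|x\|_\infty\le\varepsilon$ and negative cost, so there is none. On the other hand, $\|R_i(0)\|=i^{-2}$. Proposition 2.1 gives $w_i=(x_i,u_i,z_i,a_i)\to0$ and $w_i'\to0$ such that $w_i$ minimizes $\|R_i(w)\|+\|w-w_i'\|^2$ over $V$. Discarding initial terms, we have $\|x_i\|_\infty<\varepsilon$. Put

$$\rho_i=\|R_i(w_i)\|>0,\qquad \pi_i=(\lambda_i,\beta_i,q_i,\eta_i,\zeta_i)=R_i(w_i)/\rho_i .$$

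Then $\|\pi_i\|=1$ and $\lambda_i,\beta_i\ge0$.

Let $w\in V$ and $D=F(w)-F(w_i)$. The scalar inequalities $(c+d)^+\le|c^++d|$ and $b\le(b^2+\rho_i^2)/(2\rho_i)$ give

$$\|R_i(w)\|\le\|\rho_i\pi_i+D\|\le\rho_i+\langle\pi_i,D\rangle+\frac{\kappa^2}{2\rho_i}\|w-w_i\|^2.$$

Set $M_i=1+\kappa^2/(2\rho_i)$ and $e_i=(e_i^x,e_i^u,e_i^z,e_i^a)=2(w_i-w_i')$, so that $e_i\to0$. The minimality of $w_i$ now yields

$$\langle\pi_i,F(w)-F(w_i)\rangle+\langle e_i,w-w_i\rangle+M_i\|w-w_i\|^2\ge0\qquad\text{for all } w\in V.\tag{4.2}$$

**Step 3: We vary the four variables one at a time.**

Split $\eta_i=(\eta_i^x,\eta_i^u)$ into its $\mathbb R^n$ and $\mathbb R^m$ parts, and define the linear functional

$$\Lambda_i(v)=\int_0^1(K\eta_i^x\cdot v-q_i\cdot\dot v)\,dt-\zeta_i\cdot(v(0),v(1)),\qquad v\in X.$$

Then

$$
\begin{aligned}
\langle\pi_i,F(w)\rangle={}&\int_0^1\big[K\eta_i\cdot z-H_{\lambda_i}(t,z,q_i)\big]dt-\int_0^1K\eta_i^u\cdot u\,dt\\
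&+\big[\lambda_ig(a)-\zeta_i\cdot a\big]+\big[\beta_iG(x)-\Lambda_i(x)\big].
\end{aligned}
$$

Vary only $z$ in (4.2). By Proposition 2.3, for almost every $t$ the point $z_i(t)$ minimizes

$$y\mapsto K(\eta_i+e_i^z)\cdot y-H_{\lambda_i}(t,y,q_i)+M_iK|y-z_i|^2$$

over $\mathbb R^{n+m}$. Proposition 2.2(a),(b) gives

$$K(\eta_i+e_i^z)\in\operatorname{co}\partial_zH_{\lambda_i}(t,z_i,q_i),\qquad\text{and hence}\qquad|\eta_i+e_i^z|\le|q_i|+\lambda_i\quad\text{a.e.}\tag{4.3}$$

Vary only $u$. By Proposition 2.3, for almost every $t$,

$$(\eta_i^u(t)-e_i^u(t))\cdot(y-u_i(t))\le M_i|y-u_i(t)|^2\qquad\text{for all } y\in U(t).\tag{4.4}$$

Vary only $a$. By Proposition 2.2(b),

$$\zeta_i-e_i^a\in\lambda_i\,\partial g(a_i)+N_C(a_i).\tag{4.5}$$

Finally, vary only $x$. For $v\in X$ and $\tau>0$ with $\|x_i+\tau v\|_\infty\le\varepsilon$,

$$\Lambda_i(v)\le\beta_i\,\frac{G(x_i+\tau v)-G(x_i)}{\tau}+\|e_i\|\,\|v\|+\tau M_i\|v\|^2.\tag{4.6}$$

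Letting $\tau\downarrow0$, we find in particular that

$$\Lambda_i(v)\le\beta_iK_h\|v\|_\infty+\|e_i\|\,\|v\|\qquad\text{for all } v\in X.\tag{4.7}$$

**Step 4: We pass to the limit.**

Along a subsequence, $\pi_i$ converges weakly to some $(\lambda,\beta,\hat q,\eta,\zeta)$ with $\lambda,\beta\ge0$. Then $\Lambda_i(v)\to\Lambda(v)$ for each $v\in X$, where $\Lambda$ is defined like $\Lambda_i$ using $\hat q$, $\eta=(\eta^x,\eta^u)$ and $\zeta$.

The convergence of $q_i$ is in fact strong. To see this, test (4.7) with

$$v_i(t)=\int_0^tK(\hat q-q_i)\,ds.$$

These functions tend to $0$ weakly in $X$, so they are bounded in $X$ and tend to $0$ uniformly. Therefore

$$\|q_i-\hat q\|^2=\langle q_i,q_i-\hat q\rangle+o(1)=\Lambda_i(v_i)+o(1)\le o(1).$$

It follows that

$$(\lambda,\beta,\hat q,\zeta)\ne0.\tag{4.8}$$

Otherwise the bound in (4.3) would give $\|\eta_i\|\to0$, and so $\|\pi_i\|\to0$, whereas $\|\pi_i\|=1$.

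Since $\partial g$ is bounded, (4.5) and the closed graph properties give

$$\zeta\in\lambda\,\partial g(0)+N_C(0).\tag{4.9}$$

Pass to a further subsequence along which $q_i\to\hat q$ and $z_i,u_i,e_i^z,e_i^u\to0$ almost everywhere. For almost every $t$ the sequence $\eta_i(t)$ is bounded, by (4.3). Let $E(t)$ be the compact set of its cluster points. Every $b=(b^x,b^u)\in E(t)$ satisfies

$$K(t)\,b\in\operatorname{co}\partial_zH_\lambda(t,0,\hat q(t)),\qquad b^u\in\operatorname{co}N_{U(t)}(0).\tag{4.10}$$

The second inclusion follows from (4.4) and the definition of limiting normals. The first follows from (4.3) and Proposition 2.2(a), because the Lipschitz rank of $H_{\lambda_i}(t,\cdot,q_i(t))-H_\lambda(t,\cdot,\hat q(t))$ tends to $0$.

By Mazur's lemma, a sequence of convex combinations of ever later terms of $(\eta_i)$ converges to $\eta$ almost everywhere. The distance from $\eta_i(t)$ to the compact convex set $\operatorname{co}E(t)$ tends to $0$, so $\eta(t)\in\operatorname{co}E(t)$. Both sets in (4.10) are convex. Hence (4.10) holds with $b=\eta(t)$ for almost every $t$.

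**Step 5: We represent $\Lambda$ by a measure.**

We claim that there are $\mu$ and $\gamma$ satisfying (3.5), (3.6) and

$$\mu([0,1])=\beta,\qquad\Lambda(v)=\int_{[0,1]}\gamma\cdot v\,d\mu\quad\text{for all } v\in X.\tag{4.11}$$

If $\beta=0$, then (4.7) applied to $\pm v$ gives $\Lambda=0$, and we take $\mu=0$ and $\gamma=0$.

Suppose $\beta>0$, so that $G(x_i)>0$ for large $i$. Let $\Gamma$ be the set of pairs $(t,\omega)$ such that $(t,0,\omega)$ lies in the closure of

$$\{(s,y,\omega'):\ h(s,y)>0,\ \omega'\in\partial_xh(s,y)\}.$$

This is a compact subset of $[0,1]\times K_hB$, and its sections $\Gamma_t$ satisfy $\operatorname{co}\Gamma_t=\partial^>h(t,0)$. If $\Gamma_t\ne\emptyset$, then $h(t,0)\ge0$ by upper semicontinuity, and so $h(t,0)=0$.

Fix $v\in X$. For large $i$ choose $\tau_i>0$ so that $\tau_iM_i\to0$ and $2\tau_iK_h\|v\|_\infty<G(x_i)$. As $M_i\ge1$, we also have $\tau_i\to0$. Let $t_i$ attain the maximum defining $G(x_i+\tau_iv)$. By Proposition 2.2(c),

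$$G(x_i+\tau_iv)-G(x_i)\le h(t_i,x_i(t_i)+\tau_iv(t_i))-h(t_i,x_i(t_i))\le\tau_i\,\omega_i\cdot v(t_i),$$

where $\omega_i\in\partial_xh(t_i,y_i)$ and $y_i$ lies between $x_i(t_i)$ and $x_i(t_i)+\tau_iv(t_i)$. We have $y_i\to0$ and

$$h(t_i,y_i)\ge G(x_i)-2\tau_iK_h\|v\|_\infty>0.$$

Thus every cluster point of the bounded sequence $(t_i,\omega_i)$ lies in $\Gamma$. In particular $\Gamma\neq\emptyset$, and (4.6) gives

$$\Lambda(v)\le\beta\max_{(t,\omega)\in\Gamma}\omega\cdot v(t).\tag{4.12}$$

Define $T:X\to C(\Gamma)$ by $(Tv)(t,\omega)=\omega\cdot v(t)$. By (4.12), $\Lambda$ vanishes on the kernel of $T$, and the linear functional $Tv\mapsto\Lambda(v)$ is dominated by the sublinear functional $\phi\mapsto\beta\max_\Gamma\phi$. The Hahn–Banach theorem extends it to a functional $\nu$ on $C(\Gamma)$ with the same bound. This bound shows that $\nu(\phi)\le0$ when $\phi\le0$, and that $\nu(1)=\beta$. Hence $\nu$ is a nonnegative Radon measure on $\Gamma$ of mass $\beta$.

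Let $\mu$ be the marginal of $\nu$ on $[0,1]$. Disintegrate $\nu(dt,d\omega)=\nu_t(d\omega)\,\mu(dt)$, where $\nu_t$ is a probability measure on $\Gamma_t$ for $t$ outside a Borel $\mu$-null set. Put $\gamma(t)=\int\omega\,\nu_t(d\omega)\in\operatorname{co}\Gamma_t$ for those $t$, and $\gamma(t)=0$ otherwise. Then (3.5), (3.6) and (4.11) hold.

**Step 6: We read off the adjoint arc.**

Write $\zeta=(\zeta^0,\zeta^1)$, set

$$p(t)=\zeta^0-\int_0^tK\eta^x\,ds,\qquad\xi=K\eta^u,$$

and define $q$ by (3.7). Substituting $v(t)=v(1)-\int_t^1\dot v\,ds$ in (4.11) and using Fubini's theorem, we obtain

$$\int_0^1(q-\hat q)\cdot\dot v\,dt-(q(1)+\zeta^1)\cdot v(1)=0\qquad\text{for all } v\in X.$$

Take $\dot v=K(q-\hat q)$ and $v(1)=-(q(1)+\zeta^1)$. This shows that $q=\hat q$ almost everywhere and that $\zeta=(p(0),-q(1))$.

Since $(-\dot p,\xi)=K\eta$, the inclusions (4.10) with $b=\eta(t)$ give (4.1) and (3.3). Since $N_C=N_{C_0}\times N_{C_1}$, the inclusion (4.9) is (3.4). Finally, if $\lambda$, $\mu$ and $p$ all vanished, then so would $\beta$, $\hat q$ and $\zeta$, contrary to (4.8). This proves (3.1) and the theorem. □

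## 5. Remarks

The main danger in using unit vectors of an infinite dimensional space as multipliers is that their weak limit may be zero. Two estimates exclude this. Inequality (4.7) makes $q_i$ converge strongly, and (4.3) bounds the only other infinite dimensional component, $\eta_i$, in terms of $q_i$ and $\lambda_i$. The Lipschitz dependence of the data on the control is essential to the second estimate.

The functions $x_i$ need not be trajectories, so no differential equation is ever solved. This is why Gronwall's inequality, relaxation, compactness of trajectories and convexity of the velocity set do not appear.

The state constraint contributes the single number $\beta_i$ to the approximate multiplier, and the measure is constructed once, after the limit. No convergence theorem for measures is therefore needed. Step 5 is a version of the classical computation of the subdifferential of a maximum (see [14, Section 2.8]), carried out along the sequence $x_i$. Using the maximum also explains why upper semicontinuity in $t$ is enough. An integral penalty cannot detect violations on a null set of times, as the example in [1, Section 6] shows, whereas $G$ does.

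Like Theorem 3.1 of [1], the result proved here concerns weak local minimizers and contains no Weierstrass condition. For strong minimizers that condition is treated in [5] and [12].
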